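\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\T}{\mathrm{Tr}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\stat}[2]{\medskip\noindent{\bf #1.} {\it #2}\medskip}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Planted Outliers and the Number of Moments Needed to Locate the Spectral Edge of Truncated Wigner Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\hat A^{(n)}$ be a real symmetric Wigner matrix whose entries are truncated at a level $U_n\in[n^{1/6},n^{1/2-\vep}]$ that leaves it unchanged with high probability. The law of the entries is symmetric, has a finite moment of some order $p>4$, and has a density bounded from below by a power of $|x|$ at infinity. Khorunzhiy showed that the single moment $\E\T(\hat A^{(n)})^{2s}$, $s\asymp n^{2/3}$, can diverge after normalization when the twelfth moment of the entries is infinite. We determine how far this obstruction extends when all moments of order at most $2d$ may be combined in an arbitrary way.

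We prove that they imply the bound $\|\hat A^{(n)}\|\le 2+O(n^{-2/3})$ in probability if and only if $d$ is at least of the order
$\max\{n^{1/3},\,U_n^6\,n^{-5/3}(\ln n)^{-3}\}$.
For $d=\lceil n^\eta\rceil$, $1/3\le\eta<4/3$, an almost surely inactive truncation with this property exists if and only if $\E(a_{ij}^2/\ln(e+|a_{ij}|))^{18/(3\eta+5)}<\infty$. Thus the critical exponent for the moments of order up to $n^{2/3}$ is $36/7$ rather than $12$.
\end{abstract}

\noindent{\it Running title:} How Many Moments Locate the Edge

\section{Truncated Wigner matrices and their moments}

Let $\{a_{ij},\,1\le i\le j\}$ be independent copies of a real random variable $a$ with law $F$, and put $a_{ji}=a_{ij}$. Throughout the paper,
\begin{equation}\label{law}
F \text{ is symmetric},\qquad \E a^2=1,\qquad \E|a|^p<\infty\ \text{ for some } p>4.
\end{equation}
The Wigner matrix $A=A^{(n)}$ and its truncation $\hat A=\hat A^{(n)}$ at the level $U_n$ have the elements
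$$
A_{ij}=\frac{a_{ij}}{\sqrt n},\qquad \hat A_{ij}=\frac{a_{ij}}{\sqrt n}\,\one_{\{|a_{ij}|<U_n\}},\qquad i,j=1,\dots,n .
$$
We call the truncation {\it admissible} if $n^2\PP(|a|\ge U_n)\to0$, which is the same as $\PP(A\ne\hat A)\to0$. This holds in particular under the usual requirement
\begin{equation}\label{io}
\PP\{A^{(n)}\neq\hat A^{(n)}\ \text{infinitely often}\}=0.
\end{equation}
Let $\mu(J)$ be the mean number of eigenvalues of $\hat A$ in $J\subset\R$. The measure $\mu$ is symmetric, has mass $n$, and its moments are
$$
\hat M_l=\E\T\hat A^{\,l}=\int\lambda^l\,d\mu(\lambda).
$$

The method of Sinai and Soshnikov \cite{SS,So} locates the edge of the spectrum by proving that $4^{-s}\hat M_{2s}$ is bounded for $s\asymp n^{2/3}$. Ruzmaikina \cite{R} extended it to polynomial tails. Khorunzhiy \cite{K1} obtained this bound, together with \eqref{io}, under the condition $\E|a|^{12+\delta}<\infty$. In \cite{K2} he considered densities of the form $|x|^{-13}\varphi(x)$ with $(\ln x)^{-1}\le\varphi\le1$ at infinity, and proved that $4^{-s}\hat M_{2s}$ is unbounded if $U_n=2n^{1/6+\omega}$, $\omega>0$. This led him to conjecture that twelve moments are necessary, both for the bound and for edge universality.

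The second part of the conjecture is false. Lee and Yin \cite{LY} proved by resolvent methods that the Tracy--Widom law holds exactly when $x^4\PP(|a|\ge x)\to0$. So the divergence in \cite{K2} concerns the moments and not the spectrum. Moreover, it concerns one test function, $\lambda^{2s}$. Other polynomials are available, such as the Chebyshev polynomials of degree $O(n^{1/3})$ used by Feldheim and Sodin \cite{FS} and by Liu and Zou \cite{LZ}. For Wigner matrices with heavy tails, the result stated in \cite{LZ} again assumes $12+\delta$ moments.

In this note we look for an obstruction that no choice of the polynomial can avoid. Define
\begin{equation}\label{B}
B_n(d,t)=\sup\Big\{\nu\big(|\lambda|\ge2+t\big):\ \nu\ge0,\ \int\lambda^l\,d\nu=\hat M_l,\ \ l=0,1,\dots,2d\Big\}.
\end{equation}
Then $\min\{1,B_n(d,t)\}$ is exactly the best bound for $\PP(\|\hat A\|\ge2+t)$ that follows from the numbers $\hat M_0,\dots,\hat M_{2d}$. Indeed, it is a bound for every random symmetric matrix with these moments. Conversely, given $\nu$ as in \eqref{B}, choose a probability measure $\nu_1\le\nu$ that gives the mass $\min\{1,\nu(|\lambda|\ge 2+t)\}$ to the set $\{|\lambda|\ge2+t\}$. A diagonal matrix with one entry of law $\nu_1$ and $n-1$ entries of law $(\nu-\nu_1)/(n-1)$ has the prescribed moments, and its norm is at least $2+t$ with at least this probability.

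We say that {\it the moments up to order $2d_n$ locate the edge} if
\begin{equation}\label{loc}
\lim_{x\to\infty}\ \limsup_{n\to\infty}\ B_n(d_n,\,xn^{-2/3})=0 .
\end{equation}
By Markov's inequality, boundedness of $4^{-s}\hat M_{2s}$ for $s\asymp n^{2/3}$ implies \eqref{loc} with $d_n=s$.

For the estimates from below we assume that, for some $\beta>0$ and $x_0\ge1$,
\begin{equation}\label{dens}
F(dx)\ge|x|^{-\beta}\,dx\quad\text{on}\ \ \{|x|\ge x_0\}.
\end{equation}
The laws of \cite{K2} satisfy \eqref{dens}, as do the Student and symmetric Pareto laws. Given a level $U$ and an integer $d\ge1$, put
\begin{equation}\label{Nk}
N=\frac{n\ln n}{U^2},\qquad k=\min\big\{d,\ (dN^3)^{1/4}\big\}.
\end{equation}
The main theorem shows that $k$ is the effective degree at the edge of the best polynomial of degree $d$.

\stat{Theorem 1}{Assume \eqref{law}, let $(U_n)$ be admissible, and fix $0<\vep\le1/3$. There are $c,C>0$ such that the following holds for all large $n$, all $U\in[n^{1/6},n^{1/2-\vep}]$, all $d\ge1$ and all $0\le t\le\min\{1,\sqrt{N/d}\}$.

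{\rm(i)} If \eqref{dens} holds, $U\le U_n$ and $k\le cn^{1/3}$, then
$$
B_n(d,t)\ \ge\ c\,\frac n{k^3}\,e^{-Ck\sqrt t}.
$$

{\rm(ii)} If $U=U_n$ and $k\le n^{1/3}$, then
$$
B_n(d,t)\ \le\ C\,\frac n{k^3}\,e^{-ck\sqrt t}.
$$}

\stat{Corollary}{Assume \eqref{law} and \eqref{dens}. Let $(U_n)$ be admissible with $n^{1/6}\le U_n\le n^{1/2-\vep}$, and set
$$
D_n=\max\Big\{n^{1/3},\ \frac{U_n^6}{n^{5/3}(\ln n)^3}\Big\}.
$$
The moments up to order $2d_n$ locate the edge if and only if $\liminf d_n/D_n>0$. If $d_n/D_n\to0$, there are random symmetric matrices $\tilde A^{(n)}$ and numbers $x_n\to\infty$ such that, for large $n$,
$$
\E\T(\tilde A^{(n)})^l=\hat M_l\ \ (0\le l\le2d_n),\qquad \|\tilde A^{(n)}\|\ge2+x_nn^{-2/3}\ \text{ almost surely}.
$$}

Optimizing over the truncation gives a necessary and sufficient condition on the law of the entries.

\stat{Theorem 2}{Assume \eqref{law} and \eqref{dens}. Let $1/3\le\eta<4/3$ and $\alpha=36/(3\eta+5)$. There exists a sequence $(U_n)$ satisfying \eqref{io} for which the moments up to order $2\lceil n^\eta\rceil$ locate the edge if and only if
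\begin{equation}\label{cond}
\E\frac{|a|^\alpha}{(\ln(e+|a|))^{\alpha/2}}<\infty .
\end{equation}
The sufficiency of \eqref{cond} does not require \eqref{dens}.}

We add a few comments. The exponent $\alpha$ equals $6$ for the degrees $n^{1/3}$ of \cite{FS} and $36/7$ for the degrees $n^{2/3}$ of \cite{So,K1,K2}. It reaches the exponent $4$ of \cite{LY} only in the limit $\eta\to4/3$. For example, the normalized Student law with five degrees of freedom leads to the Tracy--Widom limit. Yet its moments up to order $2\lceil n^\eta\rceil$ fail to locate the edge for every $\eta<11/15$, whatever truncation satisfying \eqref{io} is used.

For the laws of \cite{K2} and $U_n=2n^{1/6+\omega}$, $0<\omega<1/3$, the Corollary shows that the moments of order $O(n^{2/3})$ locate the edge exactly when $\omega\le2/9$. Up to this value, the divergence found in \cite{K2} can be cancelled by lower moments. Beyond it, it cannot.

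The tightness of $n^{2/3}(\|A\|-2)$ is known from \cite{LY}, and we use it. What is new is the number of moments that encode it. We know of no earlier lower bound for heavy-tailed Wigner matrices that covers all test polynomials of a given degree.

\section{Proof of Theorem 1}

The mechanism is the following. A block of about $y\sqrt n/U$ rows filled with entries of order $U$ creates an eigenvalue near $y$, and has probability at least $\exp(-CNy^2)$. So $\mu$ looks like $n$ times the semicircle law with a Gaussian weight attached outside $[-2,2]$. A polynomial of degree $d\gg N$ has to stay small against this weight on an interval of length $\sqrt{d/N}$, and this limits its growth at the edge. Planted blocks of this kind appear in the large deviation theory of sparse matrices \cite{AB}. Here the outlier must also be placed with a precision close to $n^{-2/3}$.

Below, $c$ and $C$ denote positive constants that depend only on $F$, $p$ and $\vep$, and $n$ is large. We write
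\begin{equation}\label{Lr}
L=\min\{d,N\},\qquad r=\max\{1,\sqrt{d/N}\},\qquad\text{so that}\quad d=Lr^2,\quad k=L\sqrt r,\quad t\le1/r .
\end{equation}
Note that $n^{2\vep}\le N\le n^{2/3}\ln n$.

\subsection{Reduction to the Christoffel function}

Let
$$
\Lambda(y)=\inf\Big\{\int Q^2\,d\mu:\ Q\in\R[\lambda],\ \deg Q\le d,\ Q(y)=1\Big\}.
$$
We need two classical facts \cite[\S2.5]{Ak}, valid when $\mu$ has infinite support and $y$ is not a zero of its $d$-th orthogonal polynomial. First, some $\nu$ as in \eqref{B} has an atom of mass $\Lambda(y)$ at $y$. Second, every such $\nu$ satisfies the Chebyshev--Markov--Stieltjes inequality $\nu([y,\infty))\le\mu([y,\infty))+\Lambda(y)$. (For its use in random matrix theory, see \cite{Sd}.) The function $\Lambda$ is even and continuous. Approaching the exceptional points from the right and from the left respectively, we get
\begin{equation}\label{cms}
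\Lambda(2+t)\le B_n(d,t)\le\mu(|\lambda|\ge2+t)+2\Lambda(2+t).
\end{equation}
Under \eqref{dens} the support of $\mu$ is infinite, because $\T\hat A$ takes infinitely many values. The right inequality holds for finite support too: add the same small Gaussian measure to $\mu$ and $\nu$, and let its mass tend to zero.

Let $\rho$ be the semicircle law on $[-2,2]$. By \cite[Theorem 1.6]{GNTT}, under \eqref{law} the Kolmogorov distance between $\rho$ and the mean normalized spectral measure of $A$ is at most $C/n$. The counting functions of $A$ and $\hat A$ differ by at most $\mathrm{rank}(A-\hat A)$, whose mean is at most $n^2\PP(|a|\ge U_n)\le 1$. Therefore
\begin{equation}\label{kol}
|\mu(J)-n\rho(J)|\le C\qquad\text{for every interval } J .
\end{equation}

\subsection{Estimate from below}

In this subsection we assume \eqref{dens} and $U\le U_n$.

\subsubsection{Planted outliers}

\stat{Lemma 1}{Let $h=n^{-2/3+\vep}$. There is $C_1\ge1$ such that every interval $J$ of length $h$ containing a point $y$ with $|y|\le n^{2/3}/N$ satisfies
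$$
\mu(J)\ge\exp\{-C_1N(1+y^2)\}.
$$}

\pf If $J\cap[-2,2]$ has length at least $h/2$, then \eqref{kol} gives $\mu(J)\ge cnh^{3/2}-C\ge1$. Otherwise we may assume by symmetry that $J$ contains an interval $I=[y_1,y_1+h/4]$ with $2+h/4\le y_1\le|y|+1$.

Put $q_1=(x_0+1)^{-\beta}$. By \eqref{dens}, we can attach marks $\chi_{ij}\in\{0,1\}$ to the entries so that the pairs $(a_{ij},\chi_{ij})$, $i\le j$, are i.i.d., $\PP(\chi_{ij}=1)=q_1$, and $a_{ij}$ is uniform on $[x_0,x_0+1]$ given $\chi_{ij}=1$. Let
$$
g=\Big\lceil\frac{12\,y_1\sqrt n}{q_1U}\Big\rceil .
$$
Then $n^\vep\le g\le Cy_1\sqrt N\le n$. Let $X$ be the symmetric matrix with $X_{ij}=\chi_{ij}$ for $i\le j\le g$ and zeros outside this block. Define
$$
\hat A(\theta)=\hat A+\theta X/\sqrt n,\qquad 0\le\theta\le U/2 .
$$

Let $\hat F$ be the law of a truncated entry. The law of a shifted entry is at most $\hat F$ plus $q_1$ times the Lebesgue measure on $[x_0+\theta,x_0+\theta+1]\subset[x_0,U)$. By \eqref{dens}, it is at most $(1+U^\beta)\hat F$. Hence
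\begin{equation}\label{shift}
\PP\big(\lambda_{\max}(\hat A(\theta))\in I\big)\le(1+U^\beta)^{g^2}\mu(I)\le e^{CNy_1^2}\mu(I).
\end{equation}

By \cite{LY}, the sequence $n^{2/3}(\|A\|-2)$ is tight. Together with admissibility and the law of large numbers, this shows that with probability at least $1/2$,
$$
\|\hat A\|\le2+h/4\le y_1\qquad\text{and}\qquad\sum_{i,j}X_{ij}\ge q_1g^2/2 .
$$
On this event $\lambda_{\max}(\hat A(0))\le y_1$. Testing on the vector that is constant on the first $g$ coordinates and zero elsewhere, we also get
$$
\lambda_{\max}(\hat A(U/2))\ge\frac{q_1gU}{4\sqrt n}-y_1\ge2y_1 .
$$
The function $\theta\mapsto\lambda_{\max}(\hat A(\theta))$ is Lipschitz with constant $g/\sqrt n\le\sqrt n$. It crosses $I$, so it lies in $I$ for a set of $\theta$ of measure at least $h/(4\sqrt n)$. Integrating \eqref{shift} over $\theta$ gives
$$
\frac U2\,e^{CNy_1^2}\mu(I)\ge\frac h{8\sqrt n}.
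$$
Since $N\ge\ln n$, the lemma follows. \epf

\subsubsection{Polynomials with a Gaussian weight}

The next lemma is a form of the restricted range and Markov--Bernstein inequalities for weighted polynomials (cf.\ \cite{MS}).

\stat{Lemma 2}{Let $f$ be a polynomial of degree at most $m$, $m\ge1$. Let $\kappa>0$, $R=\sqrt{m/\kappa}$, and $\CM=\max_{[-R,R]}|f(y)|e^{-\kappa y^2}$. Then for all complex $z$,
\begin{equation}\label{maj}
\big|f(z)e^{-\kappa z^2}\big|\le\CM\exp\big\{2\sqrt{m\kappa}\,|\mathrm{Im}\,z|+2\kappa\,(\mathrm{Im}\,z)^2\big\}.
\end{equation}
Moreover, $|f(y)|e^{-\kappa y^2}\ge\CM/2$ on some interval $J\subset[-R,R]$ of length $c_1/\sqrt{m\kappa}$, where $c_1=e^{-4}/2$.}

\pf Write $z=\frac R2(\zeta+\zeta^{-1})$ with $\zeta=e^{u+i\theta}$, $u\ge0$. The function
$f(z)\,\zeta^{-m}\exp\{-\frac m2(1+\zeta^{-2})\}$
is holomorphic in $|\zeta|>1$, including at infinity. On $|\zeta|=1$ its modulus is $|f(z)|e^{-\kappa z^2}\le\CM$, so it is bounded by $\CM$ in the whole region. Since $\kappa z^2=\frac m4(\zeta^2+2+\zeta^{-2})$, we obtain
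$$
\big|f(z)e^{-\kappa z^2}\big|\le\CM\exp\big\{mu-\tfrac m2\sinh2u\,\cos2\theta\big\}.
$$
Use $u\le\frac12\sinh2u$ and $\cosh u\le1+\sinh u$. The exponent is then at most
$$
2m\sinh u\cosh u\,\sin^2\theta\le2m(w+w^2),\qquad w=\sinh u\,|\sin\theta|=|\mathrm{Im}\,z|/R .
$$
This is \eqref{maj}. Cauchy's estimate on circles of radius $1/\sqrt{m\kappa}$ bounds the derivative of $f(y)e^{-\kappa y^2}$ on $\R$ by $e^4\sqrt{m\kappa}\,\CM$. Since $c_1/\sqrt{m\kappa}\le R$, we can take $J\subset[-R,R]$ with one end at the point of maximum. \epf

\subsubsection{Growth at the edge}

Let $\deg Q\le d$ and $\int Q^2d\mu\le1$. By \eqref{cms}, part (i) follows once we prove that
\begin{equation}\label{goal}
|Q(2+t)|\le C\sqrt{k^3/n}\;e^{Ck\sqrt t}.
\end{equation}

{\it Step 1: a bound near the edge when $d>N$.} Apply Lemma 2 to $Q$ with $m=d$ and $\kappa=C_1N$. Since $k\le n^{1/3}$,
$$
R\le r=k^2/N^2\le n^{2/3}/N,\qquad \sqrt{dN}=k^2/N\le n^{2/3-2\vep}.
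$$
So the interval of Lemma 2 contains a closed interval $J$ of length $h$, and Lemma 1 applies to $J$. If $y$ is the point of $J$ closest to zero, then
$$
1\ge\int_JQ^2d\mu\ge\tfrac14\CM^2e^{2\kappa y^2}e^{-C_1N(1+y^2)} .
$$
Thus $\CM\le2e^{C_1N/2}$. Since $\sqrt{d\kappa}=\sqrt{C_1}\,Nr$, inequality \eqref{maj} yields
\begin{equation}\label{disc}
|Q(z)|\le e^{C_2N}\qquad\text{for}\quad|z-2|\le4/r .
\end{equation}

{\it Step 2: reduction of the degree.} Put $f(x)=Q(2-x^2/r)$. We claim that there are an integer $m$ with $L\le m\le CL$ and a polynomial $f_1$ of degree at most $m$ such that
\begin{equation}\label{appr}
|f(x)-f_1(x)|\le n^{-1/2}\qquad\text{for all complex } x \text{ with } |x|\le1 .
\end{equation}
If $d\le N$, take $f_1=f$ and $m=2d$. If $d>N$, then $|f|\le e^{C_2N}$ for $|x|\le2$ by \eqref{disc}. The Taylor polynomial of $f$ of degree $m=\lceil2(C_2+1)N\rceil$ then has error at most $e^{C_2N}2^{-m}\le e^{-N}$ in the unit disc.

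{\it Step 3: use of the semicircle law.} Apply Lemma 2 to $f_1$ with $\kappa=m$, so that $R=1$, and call the maximum $\CM_1$. We get an interval $J\subset[-1,1]$ of length $c_1/m$ on which $|f_1|\ge\CM_1/2$. Let $J'\subset[1,2]$ be its image under $x\mapsto2-x^2/r$. Then
$$
\rho(J')\ge c\,r^{-3/2}\int_Jx^2dx\ge\frac c{(m\sqrt r)^3}\ge\frac{c'}{k^3}.
$$
If $k/n^{1/3}$ is below a small constant, \eqref{kol} gives $\mu(J')\ge c'n/(2k^3)$. Hence $|Q|\le C\sqrt{k^3/n}$ at some point of $J'$, and \eqref{appr} implies $\CM_1\le C\sqrt{k^3/n}$.

Finally, $Q(2+t)=f(iw)$ with $w=\sqrt{rt}\le1$. By \eqref{maj}, $|f_1(iw)|\le\CM_1e^{3mw}$, and $mw\le Ck\sqrt t$. One more use of \eqref{appr} gives \eqref{goal}. This proves part (i).

\subsection{Estimate from above}

Now $U=U_n$, and \eqref{dens} is not assumed. Fix $\delta=10^{-3}$, and fix $0<\gamma<\vep/3$ so small that $(p-1)(1/6-\gamma)\ge1/2+3\gamma$. With $U_0=n^{1/6-\gamma}$, Markov's inequality gives
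\begin{equation}\label{q0}
q_0:=\PP(|a|\ge U_0)\le Cn^{-2/3-2\gamma},\qquad\sqrt n\;\E|a|\one_{\{|a|\ge U_0\}}\le Cn^{-3\gamma}.
\end{equation}
The moduli of the large entries form the matrix
$$
W_{ij}=n^{-1/2}|a_{ij}|\,\one_{\{U_0\le|a_{ij}|<U\}},\qquad\text{and we set}\quad\Omega=\{\|W\|\le\delta\}.
$$
We use repeatedly that the norm of a symmetric matrix does not decrease when its entries are replaced by upper bounds for their moduli.

We also use the following estimate \cite[Corollary 3.12]{BH}. If a symmetric $n\times n$ matrix $X$ has independent symmetric entries with $\E X_{ij}^2\le v^2/n$ and $|X_{ij}|\le b$, then
\begin{equation}\label{bvh}
\PP(\|X\|\ge3v+u)\le n\exp\{-cu^2/b^2\},\qquad u\ge0 .
\end{equation}

\subsubsection{Large entries}

\stat{Lemma 3}{We have $n\PP(\Omega^c)\le e^{-cN}$, and $\mu(|\lambda|\ge y)\le e^{-cNy^2}$ for all $y\ge4$.}

\pf The entries of $W$ lie in $[0,b]$, where $b=U/\sqrt n\le n^{-\vep}$. Its row sums $S_i$ satisfy $\E e^{S_i/b}\le\exp\{2\E S_i/b\}$, because $e^x\le1+2x$ on $[0,1]$. By Jensen's inequality and \eqref{q0},
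$$
\E\|W\|\le\E\max_iS_i\le b\ln n+2\E S_1\le Cn^{-3\gamma}.
$$
Let $q=\lceil n^\gamma\rceil$, and let $\mathcal E$ be the set of symmetric matrices with entries in $[0,b]$ and norm at most $q^{-2}$. Then $\PP(W\in\mathcal E)\ge1-C/q$.

Talagrand's inequality for control by $q$ points \cite[Theorem 3.1.1]{Ta} states the following. Outside an event of probability at most $q^{-u}\,\PP(W\in\mathcal E)^{-q}\le Cq^{-u}$, there are $W^1,\dots,W^q\in\mathcal E$ such that $W_{ij}\in\{W^1_{ij},\dots,W^q_{ij}\}$ for all but fewer than $u$ pairs $i\le j$. In that case $W$ is bounded entrywise by $W^1+\dots+W^q$ plus a matrix with at most $2u$ nonzero entries, each at most $b$. So $\|W\|\le1/q+b\sqrt{2u}$. Taking $u=y^2/(8b^2)$, we find
\begin{equation}\label{Wtail}
\PP(\|W\|>y)\le C\exp\{-\gamma Ny^2/8\},\qquad y\ge\delta .
\end{equation}
Since $N\ge n^{2\vep}$, this gives the first claim.

Let $A'$ be the truncation of $A$ at the level $U_0$. Then $\|\hat A\|\le\|A'\|+\|W\|$. For $y\ge4$, the event $\|\hat A\|\ge y$ forces $\|A'\|\ge3+y/8$ or $\|W\|>y/8$. Apply \eqref{bvh} to $A'$, noting that $n/U_0^2\ge N$, and apply \eqref{Wtail} to $W$. The second claim follows from $\mu(|\lambda|\ge y)\le n\PP(\|\hat A\|\ge y)$. \epf

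\subsubsection{Even walks on the event $\Omega$}

Let $G$ be a GOE matrix, with density proportional to $\exp\{-n\T G^2/4\}$. The proof of the next lemma applies the curvature criterion on $SO(n)$ to a weakly coupled spherical integral, a standard device (see \cite[\S4.4]{AGZ}).

\stat{Lemma 4}{Let $H=\sigma G+Z$, where $\sigma^2\ge1/2$ and $Z$ is a deterministic symmetric matrix with $\|Z\|\le1/128$. For $n\ge20$ and all $i,j,l$,
$$
\E\big[\,|(H^l)_{ij}|\,\one_{\{\|H\|\le4\}}\big]\le\frac{10}n\,\E\T|H|^l .
$$}

\pf Write $H=O\Delta O^T$ with $\Delta$ diagonal and $O\in SO(n)$, the signs of the eigenvectors being chosen at random. Given $\Delta$, the density of $O$ with respect to the Haar measure is proportional to $e^\Phi$, where $\Phi=\frac n{2\sigma^2}\T(ZO\Delta O^T)$.

Let $Y$ be antisymmetric with Hilbert--Schmidt norm one. The second derivative of $\Phi$ along the geodesic $Oe^{uY}$ is $\frac n{2\sigma^2}\T(O^TZO\,[Y,[Y,\Delta]])$. For $\|\Delta\|\le4$ its modulus is at most $4n\|Z\|\|\Delta\|\le n/8$. The Ricci curvature of $SO(n)$ in the Hilbert--Schmidt metric is $(n-2)/4$ \cite[Appendix F]{AGZ}, and $(n-2)/4-n/8\ge n/10$. By the Bakry--\'Emery criterion \cite[\S4.4.2]{AGZ}, every $1$-Lipschitz function of $O$ has conditional variance at most $10/n$.

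An entry $O_{iu}$ is such a function. Its conditional mean is zero, because $\Phi$ is unchanged when two columns of $O$ change sign. So $\E[O_{iu}^2\,|\,\Delta]\le10/n$ when $\|\Delta\|\le4$. It remains to use $|(H^l)_{ij}|\le\sum_u|\Delta_{uu}|^l\,|O_{iu}O_{ju}|$. \epf

\stat{Lemma 5}{For $s=\lceil n^{2/3}\rceil$ we have $\E[\one_\Omega\T\hat A^{2s}]\le C4^s$.}

\pf We first dominate the moments of the entries, in the spirit of \cite{BH}, so as to create a Gaussian component. We then bound the weight of the walks with a multiple edge. For a pair $e=\{i,j\}$, possibly a loop, $X_e$ denotes the entry $X_{ij}$, and $X^e$ is the matrix $X$ with this entry and its transpose replaced by zero. We write $E_e$ for the symmetric matrix with ones at these positions and zeros elsewhere.

{\it Step 1: domination.} Let $a'=a\one_{\{|a|<U_0\}}$ and $\xi=\chi a'/\delta$, where $\chi$ is an independent Bernoulli variable with mean $\delta^4$. Then $\E\xi^{2l}=\delta^{4-2l}\,\E a'^{\,2l}$ for $l\ge1$. Let $V$ be the symmetric matrix with i.i.d.\ entries distributed as $\xi/\sqrt n$, and put $\sigma^2=(1-\delta^2)\E a'^{\,2}$. Every even moment of $\sigma G_e+V_e$ is at least the same moment of $a'/\sqrt n$. Off the diagonal, the variances are equal.

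Let $\tilde W$ be the matrix $W$ with independent uniform signs attached to its entries. Take $G$, $V$, $\tilde W$ independent and set
$$
H=\sigma G+V+\tilde W,\qquad M=\E[\one_\Omega\T H^{2s}].
$$
Given $W$, both $\hat A$ and $H$ have independent symmetric entries, and
$$
\E[\hat A_e^{2l}\,|\,W]\le(1-q_0)^{-l}\,\E[H_e^{2l}\,|\,W].
$$
Indeed, the left side is $W_e^{2l}$ if $W_e>0$, and it is at most $n^{-l}\E a'^{\,2l}/(1-q_0)$ if $W_e=0$. Expanding the traces over even closed walks gives $\E[\one_\Omega\T\hat A^{2s}]\le(1-q_0)^{-s}M$. Since $sq_0\to0$ by \eqref{q0}, it suffices to bound $M$.

{\it Step 2: simple walks.} Call an even walk simple if it has no loops and passes each of its edges exactly twice. Off the diagonal we have $\E H_e^2\le1/n$, so such a walk contributes at most $n^{-s}$ to $M$. All simple walks together contribute at most $\E\T G^{2s}$, which is at most $C4^s$ by \cite{So}.

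{\it Step 3: walks through a given edge.} The event $\Omega_e=\{\|W^e\|\le\delta\}$ contains $\Omega$ and is independent of $H_e$. By the symmetry of the entries,
$$
P_e(y):=\E\big[\one_{\Omega_e}\T(H^e+yE_e)^{2s}\big]=\sum_{l=0}^sc_{e,l}\,y^{2l},\qquad c_{e,l}\ge0 .
$$
The walks that pass $e$ exactly $2l$ times contribute at most $c_{e,l}\,\E H_e^{2l}$ to $M$. Put
$$
\tilde P_e(y)=\E P_e(y+\sigma G_e)=\E[\one_{\Omega_e}\T H_y^{2s}],\qquad H_y=\sigma G+V^e+\tilde W^e+yE_e .
$$
This polynomial is even, and its coefficient at $y^{2l}$ is at least $c_{e,l}$. Restricting $M$ to the event $W_e=0$ gives $M\ge(1-q_0)\E\tilde P_e(V_e)\ge(1-q_0)\tilde P_e(0)$.

For $0\le y\le\delta$ we have $\tilde P_e'(y)\le4s\,\E[\one_{\Omega_e}|(H_y^{2s-1})_{ij}|]$. Consider first the part of $\Omega_e$ on which $\|V^e\|>4\delta$ or $\|G\|>3$. By \eqref{bvh} and the standard bound $\PP(\|G\|\ge3+u)\le2e^{-cn(1+u)^2}$, it has probability at most $\exp\{-cn^{2/3+2\gamma}\}$. The same two bounds give $\E[\one_{\Omega_e}\|H_y\|^{4s-2}]\le C^s$. By the Cauchy--Schwarz inequality, this part contributes at most $1$ to the expectation.

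On the rest of $\Omega_e$ we have $\|V^e+\tilde W^e+yE_e\|\le6\delta<1/128$ and $\|H_y\|\le4$. Apply Lemma 4 conditionally on $V$ and $\tilde W$, and use $\T|H_y|^{2s-1}\le\T H_y^{2s}+n$. This gives
$$
\tilde P_e'(y)\le\frac{44\,s}n\big(\tilde P_e(y)+n\big),\qquad0\le y\le\delta .
$$
Integrating this inequality, we get
\begin{equation}\label{coef}
\sum_{l\ge1}c_{e,l}\,\delta^{2l}\le\tilde P_e(\delta)-\tilde P_e(0)\le C\,\frac sn\,(M+n).
\end{equation}

{\it Step 4: summation.} We have $\E(H_e/\delta)^2\le C/n$, and
$$
\E(H_e/\delta)^{2l}\le C/n^2\qquad\text{for}\quad2\le l\le s .
$$
To see the latter, bound $H_e^{2l}$ by $(3\sigma G_e)^{2l}+(3V_e)^{2l}+(3W_e)^{2l}$. The variables $3|V_e|/\delta$ and $3W_e/\delta$ are at most $1$ and have fourth moments at most $C/n^2$. The Gaussian term contributes at most $(Cl/n)^l\le C'/n^2$, because $s=o(n)$.

A walk that is not simple either passes one of the $n$ loops or passes one of the other edges at least four times. By \eqref{coef},
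$$
M\le C4^s+\Big(n\cdot\frac Cn+n^2\cdot\frac C{n^2}\Big)\frac sn\,(M+n).
$$
Since $M<\infty$ and $s/n\to0$, the lemma follows. \epf

Split $\mu=\mu'+\mu''$ according to whether $\Omega$ occurs or not. For $0\le u\le2$ we have $(1+u/2)^{2s}\ge e^{n^{2/3}u/2}$. Lemmas 3 and 5 therefore give
\begin{equation}\label{tails}
\int_2^4e^{n^{2/3}(\lambda-2)/2}\,d\mu'\le C,\qquad\mu''(\R)\le e^{-cN},\qquad\mu(|\lambda|\ge y)\le e^{-cNy^2}\quad(y\ge4).
\end{equation}

\subsubsection{The test polynomial}

We compose a Chebyshev polynomial of degree about $L$ with a polynomial $\phi$ of degree about $r^2$. The latter has slope of order $r$ at the edge, and its growth on $\R$ is bounded uniformly in $r$. Let
$$
\psi(x)=\int_0^x\frac{1-\cos u}{u^2}\,du,\qquad\text{so that}\quad\psi'(x)=\int_0^1(1-w)\cos(xw)\,dw .
$$
The function $\psi$ is odd, all its derivatives are bounded by $1/2$, and
$$
0.45\min\{x,1\}\le\psi(x)\le\min\{x/2,\pi/2\}\qquad(x\ge0).
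$$
Let $\psi_\tau$ be its Taylor polynomial of degree $\tau=\lceil40r^2\rceil$. Then $|\psi(x)-\psi_\tau(x)|\le|x|^{\tau+1}/(\tau+1)!$. For $|x|\le6r$, this error is at most
$$
\frac{|x|}{\tau+1}\Big(\frac{e|x|}\tau\Big)^\tau\le0.01\min\{|x|,1\}.
$$
For every real $x$, it is at most $(e|x|/(\tau+1))^{\tau+1}\le\exp\{ex^2/(80r^2)\}$, since $\ln u\le u^2/(2e)$. So the polynomial $\phi(\lambda)=1+\psi_\tau(r(\lambda-2))$ satisfies
\begin{align}
-0.6\le\phi(\lambda)&\le1-0.4\min\{r(2-\lambda),1\},&&-4\le\lambda\le2,\label{p1}\\
0.4\min\{ru,1\}\le\phi(2+u)-1&\le\min\{ru,2\},&&0\le u\le2,\label{p2}\\
2|\phi(\lambda)|&\le e^{\lambda^2},&&|\lambda|\ge4.\label{p3}
\end{align}

Put $\ell=\lceil1/\vep\rceil\ge3$ and $m=\lfloor c_0L\rfloor$, where $c_0>0$ is a small constant. If $m<2$, then $k=d$ is bounded, and (ii) follows from $B_n\le n$. So let $m\ge2$, and define the polynomial $S$ of degree $m-1$ by $S(\cos\theta)=\sin m\theta/(m\sin\theta)$. On $[-1,1]$ we have $|S(x)|\le\min\{1,\,m^{-1}(1-x^2)^{-1/2}\}$. For $u\ge0$, by convexity,
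\begin{equation}\label{cheb}
\cosh(mu/4)\le S(\cosh u)=\frac1m\sum_{i=0}^{m-1}\cosh\big((m-1-2i)u\big)\le e^{mu}.
\end{equation}
In particular $|S(x)|\le(2|x|)^m$ for $|x|\ge1$. We take
$$
Q(\lambda)=S(\phi(\lambda))^\ell .
$$
Its degree is at most $41\ell c_0Lr^2$, which does not exceed $d$ for small $c_0$. Note that $\sqrt z\le\mathrm{arccosh}(1+z)\le\sqrt{2z}$ on $[0,2]$. Since $t\le1/r$ and $m\sqrt r\asymp k$, relations \eqref{p2} and \eqref{cheb} give
\begin{equation}\label{Qlow}
Q(2+t)\ge c\,e^{ck\sqrt t}.
\end{equation}
We estimate $\int Q^2d\mu$ over three regions.

On $[-4,2]$, \eqref{p1} gives $1-\phi^2\ge0.16\min\{r(2-\lambda),1\}$. Hence
$$
Q^2\le C\min\{1,\,(k^2(2-\lambda))^{-\ell}\}+Cm^{-2\ell}.
$$
By \eqref{kol}, $\mu([2-u,2])\le C(1+nu^{3/2})$. Summing over $u=2^ik^{-2}$, $i\ge0$, and using $k^3\le n$, we see that the first term contributes at most $Cn/k^3$. So does the second, because $m\ge ck$ if $d\le N$, while $m^{2\ell}\ge cn$ if $d>N$.

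On $[2,4]$, relations \eqref{p2} and \eqref{cheb} give both $Q^2\le e^{4\ell m}$ and
$$
Q^2\le e^{Ck\sqrt{\lambda-2}}\le C'e^{n^{2/3}(\lambda-2)/2}.
$$
Integrate the first bound against $\mu''$ and the second against $\mu'$. By \eqref{tails}, the result is at most $C$ when $c_0$ is small.

For $|\lambda|\ge4$, \eqref{p3} gives $Q^2\le\exp\{2\ell c_0N\lambda^2\}$. By \eqref{tails}, this region also contributes at most $C$ when $c_0$ is small.

Thus $\int Q^2d\mu\le Cn/k^3$, and \eqref{Qlow} yields $\Lambda(2+t)\le C(n/k^3)e^{-ck\sqrt t}$. Finally, $k\sqrt t\le L\le N$ and $n^{2/3}t\ge k\sqrt t-1$. So \eqref{tails} and the symmetry of $\mu$ give
$$
\mu(|\lambda|\ge2+t)\le Ce^{-n^{2/3}t/2}+Ce^{-cN}\le Ce^{-ck\sqrt t}.
$$
Part (ii) now follows from \eqref{cms}. This completes the proof of Theorem 1.

\section{Proofs of the Corollary and of Theorem 2}

If $k\le n^{1/3}$, then either $r=1$ or $1/r=N^2/k^2\ge n^{-2/3+4\vep}$. So Theorem 1 applies to $t=xn^{-2/3}$ whenever $0\le x\le n^{\vep}$.

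\medskip\noindent{\it Proof of the Corollary.} Take $U=U_n$, so that $D_n=\max\{n^{1/3},n^{4/3}/N^3\}$. By \eqref{Nk}, the ratio $d_n/D_n$ tends to zero along a subsequence if and only if $k/n^{1/3}$ does.

Suppose that $\liminf d_n/D_n>0$. The quantity $B_n(d,t)$ is nonincreasing in $d$. We may therefore decrease $d_n$ and assume that $c'n^{1/3}\le k\le n^{1/3}$ for some $c'>0$. Part (ii) gives $\limsup_nB_n(d_n,xn^{-2/3})\le C'e^{-c''\sqrt x}$, which implies \eqref{loc}. This half of the proof does not use \eqref{dens}.

If $k/n^{1/3}\to0$ along a subsequence, part (i) shows that $B_n(d_n,xn^{-2/3})\to\infty$ along it for every $x$. The same is then true for some $x=x_n\to\infty$. The matrices $\tilde A^{(n)}$ are obtained by the construction that follows \eqref{B}. \epf

\noindent{\it Proof of Theorem 2.} Let $d_n=\lceil n^\eta\rceil$ and $b_n=n^{2/\alpha}\sqrt{\ln n}$. Then
$$
1/3\le2/\alpha<1/2,\qquad b_n^6=n^{\eta+5/3}(\ln n)^3 .
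$$
The function $x^\alpha(\ln(e+x))^{-\alpha/2}$ is of order $n^2$ at $x=Kb_n$, for any fixed $K>0$. Hence, for any such $K$, condition \eqref{cond} is equivalent to
\begin{equation}\label{series}
\sum_nn\,\PP(|a|\ge Kb_n)<\infty .
\end{equation}

Assume \eqref{cond} and take $U_n=b_n$. By the Borel--Cantelli lemma, almost surely only finitely many pairs $i\le j$ have $|a_{ij}|\ge b_j$. Since $b_n$ increases to infinity, \eqref{io} holds. Here $D_n=n^\eta$, so the first half of the preceding proof gives \eqref{loc}.

Now assume that \eqref{cond} fails, and let $(U_n)$ be any sequence satisfying \eqref{io}. The events $\{\max_{i\le n}|a_{in}|\ge U_n\}$ are independent, and almost surely only finitely many of them occur. By the second Borel--Cantelli lemma, $\sum_nn\PP(|a|\ge U_n)<\infty$. Since \eqref{series} fails for every $K$, we have $U_n/b_n\to\infty$ along a subsequence. Along it, apply part (i) of Theorem 1 with $U=\min\{U_n,b_n\ln n\}$. We have
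$$
k^4\le d_nN^3\le2n^{4/3}(b_n/U)^6=o(n^{4/3}).
$$
Thus $B_n(d_n,xn^{-2/3})$ is unbounded for every $x$, and \eqref{loc} fails. \epf

\section{Concluding remarks}

Theorem 1 also gives the resolution of the moment method below the critical degree. Suppose that the hypotheses of both parts hold and that $\ln n\ll k\ll n^{1/3}$. Then the threshold value of $t$ at which $B_n(d,t)$ falls below $1/2$ is of the order
$$
k^{-2}\,\ln^2(n/k^3).
$$
As long as $d\le N$, this is the usual resolution $d^{-2}$ of Chebyshev polynomials, up to the logarithm. For $d>N$ it becomes $(dN^3)^{-1/2}$. From that point on, the degree must be multiplied by sixteen, rather than by two, to gain a factor of four in precision.

Our lower bound applies to every argument whose only input is the list of mean traces $\hat M_0,\dots,\hat M_{2d}$. The matrices $\tilde A^{(n)}$ of the Corollary are not Wigner matrices. The bound does not cover joint moments of several traces, or traces restricted to a good event. Lemma 5 shows that such a restriction does remove the obstruction under \eqref{law} alone.

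We have treated real symmetric matrices only. Two further questions remain open. Condition \eqref{dens} enters the estimates only through Lemma 1, and we do not know whether the necessity of \eqref{cond} holds for discrete laws. Also, the formal substitution $\eta=4/3$ leads to the boundary case of four moments, which our assumptions exclude. There the criterion of \cite{LY} has to come into play.

\end{document}
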